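\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\bin}{\mathsf{bin}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of an Index Coding Inner Bound\\ and its Application to Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the index coding inner bound of Wan, Tuninetti and Piantanida, a bound expressed through independent auxiliary random variables and discrete functions of them. The original argument decodes in two stages: it recovers composite indices by Slepian--Wolf decoding, and then the messages by non-unique multiple access decoding. Here the same random code is decoded in one step, without estimating the composite indices. The analysis consists of one expectation, Markov's inequality with a union bound, and the weak law of large numbers. It uses no typical sets and no earlier coding theorem. The composite coding region and the known achievable loads for caching with uncoded placement are then rederived from the bound.
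\end{abstract}

\section{Introduction}

In index coding~\cite{bk}, one noiseless broadcast must serve several users, each of whom holds some of the sender's messages and wants some of the others. Composite coding~\cite{cc} approaches this problem by random binning of subsets of the messages. Wan, Tuninetti and Piantanida~\cite[Theorem~2]{wtp} obtained a larger rate region by letting the composite indices be correlated functions of independent auxiliary random variables.

Their argument combines Slepian--Wolf coding~\cite{sw}, Han's multiple access scheme~\cite{han} and non-unique decoding~\cite{bek}. It is given in outline in~\cite{wtp}, and the journal version~\cite{wtpj} bases the scheme on the same three ingredients.\footnote{Theorem numbers and the step-by-step comparison in Remark~\ref{rem:compare} refer to~\cite{wtp}. The appendices of~\cite{wtpj} were not consulted.} A user first solves a source coding problem to obtain all composite indices. It then solves a channel coding problem in which these indices are the channel output. A complete proof along this route therefore contains two coding theorems.

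The bound was motivated by coded caching~\cite{man,dman}, where delivery from uncoded caches is an instance of index coding. In~\cite{wtp} it is applied to the linear code of Yu, Maddah-Ali and Avestimehr~\cite{yma}, and yields the loads of that code.

\paragraph*{Contributions}
We prove~\cite[Theorem~2]{wtp} in full, without either coding theorem. Each user scores a candidate message tuple by the likelihood of the received bin, and selects the highest score. A single computation, equation~\eqref{eq:mean} below, bounds the mean score of a wrong candidate and produces all the rate conditions. The proof
(i) has one decoding step and one kind of error event,
(ii) has no typical sets, thresholds or slack parameters, and
(iii) needs no separate treatment of equality in the entropy constraint.
For completeness, we also give short derivations of the inclusion of composite coding and of the caching loads.

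The random code is that of~\cite{wtp}; what changes is the decoder and its analysis. The tools are classical. Conditioning on the transmitted codeword and taking a union bound over its competitors is the idea of the random coding union bound~\cite{ppv}. Maximizing a likelihood over wanted and unwanted messages together appears in~\cite[Remark~4]{bek}. Decoding messages without first recovering an intermediate description is familiar from noisy network coding~\cite{nnc}. The closest technique is that of Yassaee, Aref and Gohari~\cite{yag}, who avoid packing lemmas in other network problems by averaging likelihood scores, including scores restricted to a bin.

\paragraph*{Paper Outline}
Section~\ref{sec:model} gives the models and states the bound. Section~\ref{sec:proof} contains its entire proof, and Section~\ref{sec:app} treats caching. Section~\ref{sec:conc} closes with a summary.

\paragraph*{Notation}
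We write $[a:b]:=\{a,\ldots,b\}$, $U_\Sc:=(U_i:i\in\Sc)$ and $R(\Sc):=\sum_{i\in\Sc}R_i$. Logarithms are in base two, and $\binom{a}{b}=0$ for $b>a$. \emph{Discrete} means taking finitely or countably many values. All functions are measurable, and a function of single letters acts on sequences letter by letter.

\section{System Models and Related Results}
\label{sec:model}

\subsection{Caching Problem}

A server holds $N$ independent files of $B$ uniform bits, and each of $K$ users caches $MB$ of these bits. User $k$ then asks for file $d_k$. A load $L$ is \emph{achievable} if, for every $\delta>0$ and all demands, a broadcast of at most $(L+\delta)B$ bits lets every user recover its file with error probability tending to zero as $B\to\infty$.

Let $F_{i,\Wc}$ consist of the bits of file $i$ cached by exactly the users in $\Wc$. The positions of these bits are known to all. Two placements are considered.

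\subsubsection{Centralized Placement~\cite{man}}
For $M=tN/K$ with $t\in[0:K]$, each file is divided equally among the sets $\Wc$ of size $t$. The load found in~\cite{yma} is
\begin{equation}
\frac{\binom{K}{t+1}-\binom{K-\min(K,N)}{t+1}}{\binom{K}{t}}.
\label{eq:cen}
\end{equation}

\subsubsection{Decentralized Placement~\cite{dman}}
Each user independently caches a uniformly chosen fraction $\mu=M/N\in(0,1]$ of every file. Then $|F_{i,\Wc}|/B\to\mu^{|\Wc|}(1-\mu)^{K-|\Wc|}$ in probability. The load found in~\cite{yma} is
\begin{equation}
\frac{1-\mu}{\mu}\Big[1-(1-\mu)^{\min(K,N)}\Big].
\label{eq:dec}
\end{equation}

\subsection{Index Coding Problem}

There are $N'$ independent messages, with $M_i$ uniform on $[1:\lceil 2^{nR_i}\rceil]$. User $j\in[1:K']$ knows $M_{\Ac_j}$ and wants $M_{\Dc_j}$, where $\Dc_j$ is nonempty and disjoint from $\Ac_j$. The server maps the messages to a word $X^n$ over a finite alphabet $\Xc$, which all users receive without noise. Put
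\[
c:=\log|\Xc|.
\]
A non-negative tuple $\mathbf R=(R_1,\ldots,R_{N'})$ is \emph{achievable} if there are codes for which every user's error probability tends to zero as $n\to\infty$.

A \emph{decoding set} for user $j$ is a set $\Kc_j$ with $\Dc_j\subseteq\Kc_j\subseteq[1:N']\setminus\Ac_j$. Given such a set, put
\[
\Bc_j:=\Ac_j\cup\Kc_j,\qquad
\mathfrak J_j:=\{\Jc\subseteq\Kc_j:\Jc\cap\Dc_j\neq\emptyset\}.
\]
The result to be proved is the following.

\begin{thm}[{Wan, Tuninetti and Piantanida~\cite[Theorem~2]{wtp}}]
\label{thm:wtp}
Let $U_1,\ldots,U_{N'}$ be independent random variables. For $\Pc\subseteq[1:N']$ let $X_\Pc=f_\Pc(U_\Pc)$ be discrete, and put $V:=(X_\Pc:\Pc\subseteq[1:N'])$. A non-negative tuple $\mathbf R$ is achievable if every user $j$ has a decoding set such that
\begin{subequations}
\begin{align}
&H(V|U_{\Ac_j})\le c,
\label{eq:link}\\
&R(\Jc)<\kappa_\Jc:=I(U_\Jc;V|U_{\Bc_j\setminus\Jc}),\quad\forall\Jc\in\mathfrak J_j.
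\label{eq:rates}
\end{align}
\end{subequations}
\end{thm}

Discreteness of the composite indices $X_\Pc$ is implicit in~\cite{wtp}. The alphabets of the $U_i$ are arbitrary.

\subsection{Connecting Caching to Index Coding}
\label{sec:connect}

Fix the placement, the demands and an integer $t\in[0:K-1]$. Take as messages the sub-files $F_{i,\Wc}$ of the requested files with $|\Wc|=t$. User $k$ knows those with $k\in\Wc$, and wants those with $i=d_k$ and $k\notin\Wc$. We call this index coding problem \emph{level $t$}. Centralized delivery consists of one level (or none, if $t=K$), and decentralized delivery consists of all $K$ levels.

\section{Short Proof of the Inner Bound and its Application to the Caching Problem}

\subsection{Short Proof of the Inner Bound}
\label{sec:proof}

Write $h(\Sc):=H(V|U_\Sc)$. The idea is that a wrong candidate, differing from the true messages on a set $\Jc$, can explain the broadcast in two ways:
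\begin{itemize}
\item it produces the true sequence $V^n$, which has probability about $2^{-nh(\Bc_j\setminus\Jc)}$;
\item it produces another sequence in the same bin, which has probability at most $2^{-nc}$.
\end{itemize}
These are two terms of one expectation, so they do not call for two decoders. Comparing them with the true candidate's likelihood leads to the following statement.

\begin{thm}[One-Step Decoding]
\label{thm:main}
Let $U_1,\ldots,U_{N'}$ be independent, and let $V=f(U_1,\ldots,U_{N'})$ be discrete with $h(\Ac_j)<\infty$ for all $j$. A non-negative tuple $\mathbf R$ is achievable if every user $j$ has a decoding set such that
\begin{equation}
R(\Jc)+h(\Bc_j)<\min\{h(\Bc_j\setminus\Jc),\,c\},\quad\forall\Jc\in\mathfrak J_j.
\label{eq:cond}
\end{equation}
\end{thm}

Theorem~\ref{thm:wtp} is a special case. Since $\Ac_j\subseteq\Bc_j\setminus\Jc$, condition~\eqref{eq:link} gives $h(\Bc_j\setminus\Jc)\le h(\Ac_j)\le c$. Since $\kappa_\Jc=h(\Bc_j\setminus\Jc)-h(\Bc_j)$, condition~\eqref{eq:rates} is then exactly~\eqref{eq:cond}.

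\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $p_\Sc(v^n|u_\Sc^n)$ be the conditional pmf of $V^n$ given $U_\Sc^n$, for $n$ i.i.d.\ copies of $(U_1,\ldots,U_{N'},V)$. Because the $U_i$ are independent, averaging $p_\Sc$ over fresh copies of the sequences indexed by $\Jc\subseteq\Sc$ gives $p_{\Sc\setminus\Jc}$.

\emph{Encoding.}
For every $i$ and every value $m_i$ of message $i$, draw a codeword $U_i^n(m_i)$ with i.i.d.\ letters distributed as $U_i$. For every sequence $v^n$, draw $\bin(v^n)$ uniformly from $\Xc^n$. All draws are independent of each other and of the messages. The server sends
\[
X^n=\bin(V^n),\quad V^n:=f\big(U_1^n(M_1),\ldots,U_{N'}^n(M_{N'})\big).
\]

\emph{Decoding.}
Fix a user and drop the index $j$. A \emph{candidate} is a message tuple $m=(m_i:i\in\Bc)$ with $m_\Ac=M_\Ac$. Writing $U_\Sc^n(m):=(U_i^n(m_i):i\in\Sc)$, give it the score
\[
s(m):=\sum_{v^n:\ \bin(v^n)=X^n}p_\Bc\big(v^n\,\big|\,U_\Bc^n(m)\big).
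\]
The user selects a candidate of highest score and outputs $m_\Dc$.

\emph{Error probability.}
Let $\Fc$ denote all $N'$ messages together with their codewords $U_i^n(M_i)$. It determines $V^n$ and the numbers
\[
q_\Sc:=p_\Sc\big(V^n\,\big|\,U_\Sc^n(M_\Bc)\big),\qquad\Sc\subseteq\Bc,
\]
which are almost surely positive. The true candidate $M_\Bc$ scores at least $q_\Bc$, because its sum includes the term $v^n=V^n$.

Now let $m$ differ from $M_\Bc$ exactly on $\Jc$. Given $\Fc$, the codewords $U_i^n(m_i)$ with $i\in\Jc$ and the map $\bin$ are still independent and have their original distributions. Hence
\begin{align}
\mathbb E[s(m)|\Fc]
&=\sum_{v^n}\Pr\big[\bin(v^n)=\bin(V^n)\,\big|\,\Fc\big]\notag\\
&\qquad\quad\times p_{\Bc\setminus\Jc}\big(v^n\,\big|\,U_{\Bc\setminus\Jc}^n(M_\Bc)\big)\notag\\
&\le q_{\Bc\setminus\Jc}+2^{-nc},
\label{eq:mean}
\end{align}
since the first factor is $1$ for $v^n=V^n$ and $2^{-nc}$ otherwise.

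An error requires some candidate with $\Jc\in\mathfrak J$ to score at least $q_\Bc$. For each $\Jc$ there are $\prod_{i\in\Jc}(\lceil2^{nR_i}\rceil-1)\le2^{nR(\Jc)}$ candidates. By Markov's inequality and the union bound,
\begin{equation}
\Pr[\text{error}\,|\,\Fc]\le\sum_{\Jc\in\mathfrak J}2^{nR(\Jc)}\,\frac{q_{\Bc\setminus\Jc}+2^{-nc}}{q_\Bc}.
\label{eq:error}
\end{equation}

For $\Ac\subseteq\Sc\subseteq\Bc$, the variable $-\log q_\Sc$ is a sum of $n$ i.i.d.\ non-negative terms of mean $h(\Sc)<\infty$. By the weak law of large numbers, $\frac1n\log$ of the $\Jc$-th term in~\eqref{eq:error} converges in probability to
\[
R(\Jc)+h(\Bc)-\min\{h(\Bc\setminus\Jc),\,c\},
\]
which is negative by~\eqref{eq:cond}. Thus $\Pr[\text{error}\,|\,\Fc]\to0$ in probability. As it is bounded by one, its mean also tends to zero.

The sum of the $K'$ error probabilities, averaged over the random code, therefore tends to zero. For each $n$, fix codewords and a map $\bin$ for which this sum is at most its average.
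\end{IEEEproof}

\begin{rem}
\label{rem:compare}
When written out, the two-stage argument of~\cite{wtp} has three parts. The first is a Slepian--Wolf analysis showing that $V^n$ can be recovered. The second is an analysis of non-unique decoding over the multiple access channel from $U_{\Kc_j}$ to $(V,U_{\Ac_j})$, normally by joint typicality and the packing lemma as in~\cite{bek}. The third is a rate back-off: the Slepian--Wolf step asks for strict inequality in~\eqref{eq:link}, whereas equality is allowed, and occurs in~\cite[Example~2]{wtp}. Above, \eqref{eq:mean} and~\eqref{eq:error} replace the first two parts. The third does not arise, because $c$ is compared only with $R(\Jc)+h(\Bc_j)$, and~\eqref{eq:rates} makes that comparison strict.
\end{rem}

\begin{rem}
\label{rem:size}
The bound~\eqref{eq:error} is unchanged if some message sets have fewer than $\lceil2^{nR_i}\rceil$ elements. Smaller messages can therefore be delivered with the same guarantee.
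\end{rem}

The next statement is the inclusion of composite coding from~\cite[Corollary~1]{wtp}. The proof adapts the construction there so that no integrality assumption is needed.

\begin{cor}[Composite Coding~\cite{cc}]
Let $S_\Pc\ge0$ for $\Pc\subseteq[1:N']$, with $S_\emptyset=0$. Suppose that every user $j$ satisfies $\sum_{\Pc\not\subseteq\Ac_j}S_\Pc\le c$ and has a decoding set with
\begin{equation}
R(\Jc)<\sum_{\Pc\subseteq\Bc_j:\ \Pc\cap\Jc\ne\emptyset}S_\Pc,\quad\forall\Jc\in\mathfrak J_j.
\label{eq:cc}
\end{equation}
Then the non-negative tuple $\mathbf R$ meets the conditions of Theorem~\ref{thm:wtp} for some choice of auxiliary variables.
\end{cor}

\begin{IEEEproof}
Let $U_i=(U_{i,\Pc}:\Pc\ni i)$, with all entries independent and uniform on $[0,1)$. Let $X_\Pc$ be a step function of $\sum_{i\in\Pc}U_{i,\Pc}\bmod1$, chosen to have entropy $S_\Pc$. Given $U_\Sc$, the $X_\Pc$ with $\Pc\subseteq\Sc$ are determined, while the others remain independent and keep their distributions. Hence $h(\Sc)=\sum_{\Pc\not\subseteq\Sc}S_\Pc$. This gives~\eqref{eq:link}, and $\kappa_\Jc=h(\Bc_j\setminus\Jc)-h(\Bc_j)$ is the right side of~\eqref{eq:cc}.
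\end{IEEEproof}

For an instance in which the inclusion is strict, see~\cite[Examples~1 and~2]{wtp}.

\subsection{Application to the Caching Problem}
\label{sec:app}

The caching application in~\cite{wtp} takes the code of~\cite{yma} as given. To keep the derivation self-contained, we let $V$ consist of all the multicast sums of~\cite{man} and bound its entropy by a dimension count. The count is the content of~\cite[Lemma~1]{yma}, phrased in the exterior algebra over $\mathrm{GF}(2)$, and no novelty is claimed for it. Similar counts are used for storage codes in~\cite{dw}, and related algebraic treatments of caching appear in~\cite{czgy,rm}.

\begin{thm}[{\cite{yma}; \cite[Theorem~3]{wtp}}]
With centralized placement and $M=tN/K$, $t\in[0:K]$, Theorem~\ref{thm:wtp} achieves the load~\eqref{eq:cen}. With decentralized placement and $0<M\le N$, it achieves the load~\eqref{eq:dec}.
\end{thm}

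\begin{IEEEproof}
Suppose that $r$ distinct files are requested. Consider level $t$ of Section~\ref{sec:connect}, and put
\[
\rho_t:=\binom{K}{t+1}-\binom{K-r}{t+1}.
\]
Assign an independent fair bit $U_{i,\Wc}$ to each message, and let $V$ consist of the sums
\[
V_\Sc:=\bigoplus_{k\in\Sc}U_{d_k,\Sc\setminus\{k\}},\qquad\Sc\subseteq[1:K],\ |\Sc|=t+1.
\]
For $k\notin\Wc$, the bit $U_{d_k,\Wc}$ is determined by $V_{\Wc\cup\{k\}}$ and $U_{\Ac_k}$. With $\Kc_k=\Dc_k$ we therefore have $\kappa_\Jc=|\Jc|$.

To bound $H(V)$, work in the ring
\[
\mathrm{GF}(2)[z_1,\ldots,z_K]/(z_1^2,\ldots,z_K^2),
\]
which has the basis $z^\Sc:=\prod_{k\in\Sc}z_k$, $\Sc\subseteq[1:K]$. For each requested file $i$, put $\ell_i:=\sum_{k:d_k=i}z_k$. Then
\[
\sum_{|\Sc|=t+1}V_\Sc z^\Sc=\sum_i\ell_i\sum_{|\Wc|=t}U_{i,\Wc}z^\Wc.
\]
For each such $i$, choose one user $k$ with $d_k=i$ and substitute $\ell_i-z_k$ for $z_k$. This defines a ring homomorphism, because every linear form has square zero, and it sends every $\ell_i$ to zero. It maps the forms of degree $t+1$ onto the forms of that degree in the remaining $K-r$ variables. Its kernel in degree $t+1$ thus has dimension $\rho_t$, and it contains $\sum_\Sc V_\Sc z^\Sc$. Hence $H(V)\le\rho_t$.

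By Theorem~\ref{thm:wtp} with $\Xc=\{0,1\}^{\rho_t}$, every common rate below one is achievable. By Remark~\ref{rem:size}, for any $\delta>0$, sub-files of at most $b$ bits can then be delivered with at most $(1+\delta)\rho_tb$ bits and vanishing error as $b\to\infty$.

In the centralized case $b=B/\binom Kt$, which gives the load $\rho_t/\binom Kt$; for $t=K$ nothing is sent. In the decentralized case, with probability tending to one, all sub-files of level $t$ have at most $B(\mu^t(1-\mu)^{K-t}+\delta)$ bits. Serving the levels in turn and letting $\delta\to0$ gives, by the binomial theorem, the load
\[
\sum_{t=0}^{K-1}\rho_t\,\mu^t(1-\mu)^{K-t}=\frac{1-\mu}{\mu}\big[1-(1-\mu)^r\big].
\]
Both loads are nondecreasing in $r$, and $r\le\min(K,N)$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

The inner bound of Wan, Tuninetti and Piantanida can be proved without a decoding stage for the composite indices. When each user maximizes the likelihood of the received bin, the source coding and channel coding constraints arise as the two terms of one expectation. Markov's inequality and the law of large numbers then give the bound at full strength.

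\begin{thebibliography}{99}

\bibitem{bk}
Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998, pp.~1257--1264.

\bibitem{cc}
F.~Arbabjolfaei, B.~Bandemer, Y.-H.~Kim, E.~\c{S}a\c{s}o\u{g}lu, and L.~Wang, ``On the capacity region for index coding,'' in \emph{Proc. IEEE ISIT}, 2013, arXiv:1302.1601.

\bibitem{wtp}
K.~Wan, D.~Tuninetti, and P.~Piantanida, ``A novel index coding scheme and its application to coded caching,'' in \emph{Proc. Inf. Theory Appl. Workshop}, 2017, arXiv:1702.07265.

\bibitem{sw}
D.~Slepian and J.~K.~Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, pp.~471--480, 1973.

\bibitem{han}
T.~S.~Han, ``The capacity region of general multiple-access channel with certain correlated sources,'' \emph{Inf. Control}, vol.~40, no.~1, pp.~37--60, 1979.

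\bibitem{bek}
B.~Bandemer, A.~El~Gamal, and Y.-H.~Kim, ``Optimal achievable rates for interference networks with random codes,'' arXiv:1210.4596.

\bibitem{wtpj}
K.~Wan, D.~Tuninetti, and P.~Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020, arXiv:2001.04810.

\bibitem{man}
M.~A.~Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{dman}
M.~A.~Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' arXiv:1301.5848.

\bibitem{yma}
Q.~Yu, M.~A.~Maddah-Ali, and A.~S.~Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' arXiv:1609.07817.

\bibitem{ppv}
Y.~Polyanskiy, H.~V.~Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.

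\bibitem{nnc}
S.~H.~Lim, Y.-H.~Kim, A.~El~Gamal, and S.-Y.~Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, pp.~3132--3152, 2011.

\bibitem{yag}
M.~H.~Yassaee, M.~R.~Aref, and A.~Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' in \emph{Proc. IEEE ISIT}, 2013, arXiv:1303.0696.

\bibitem{dw}
I.~Duursma and H.-P.~Wang, ``Multilinear algebra for minimum storage regenerating codes,'' arXiv:2006.16998.

\bibitem{czgy}
X.~Cai, R.~Zhang, L.~Guo, and R.~W.~Yeung, ``Cache-aided linear computation for distributed sources,'' arXiv:2610.20323.

\bibitem{rm}
D.~Tuninetti, ``Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed--Muller codes,'' arXiv:2611.05772.

\end{thebibliography}

\end{document}
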